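# Inverse optimal gain assignment for nonlinear homogeneous systems can require continuous state feedback of arbitrarily high order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much disturbance attenuation inverse optimal design can deliver for input-affine homogeneous systems. Gains are understood in the $L_2$ sense, from every initial state and up to a bias. We first characterize the infimal gain of input-to-state stabilizing continuous homogeneous controllers of each order, and show that inverse optimal controllers reach the same infimum. We then show that the order matters although the full state is measured. Given any $g_0\ge\dots\ge g_Q>0$, there is a homogeneous plant with three states, one control and a positive control weight for which $g_q$ is exactly the infimal gain of continuous, time-invariant, input-to-state stabilizing controllers of order $q\le Q$, homogeneous or not. If the output does not penalize the control, one plant realizes any nonincreasing infinite sequence that tends to zero sufficiently fast. On these plants, continuous time-varying controllers save at most one state. The lower bounds rest on a dimension estimate for generating families.

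## 1 Introduction

Inverse optimal control starts from a stabilizing feedback and finds a meaningful cost that it minimizes [1, 2]. Krstic and Li [3] connected this approach with input-to-state stability (ISS). For homogeneous systems, whose $H_\infty$ control was studied by Hong [4], Lu, Lyu and Yu [5] recently added an output penalty to the cost. They proved that homogeneous stabilizability yields a static inverse optimal controller giving both ISS and a finite $L_2$ gain. Their result does not say how this gain compares with the best possible one.

For linear plants, dynamic state feedback cannot improve on the infimal gain of static state feedback [6]. Nonlinear state-feedback $H_\infty$ design likewise uses static laws, obtained from a Hamilton-Jacobi-Isaacs (HJI) inequality [7]. The classical argument for the necessity of that inequality takes a closed-loop storage function $V(x,z)$ and assumes that $V_z=0$ can be solved smoothly for the controller state $z$ [8, 9]. The question is what happens without this assumption.

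Controller dynamics are known to help in other settings. An added integrator can make stabilization possible [10], and the topology of the closed-loop state space affects almost global stabilization [11]. Some families of discrete-time linear plants need dynamic feedback, but there a switching law with two states suffices [12]. Linear $\ell_1$-optimal state feedback may need high order [13], but nonlinear static feedback does as well [14]. Infinite-dimensional controllers arise under partial measurement [15]. To our knowledge, no earlier result shows that the order needed for nonlinear full-state feedback is unbounded in a fixed plant dimension.

Our tool is the generating family of symplectic topology. The discrete action, the composition of generating functions and the homological minimax used below are ideas of Chaperon, Sikorav and Viterbo [16, 17, 18]. Multivalued Lagrangian submanifolds have also been discussed as obstructions to feedback in [19, 20]. Here the auxiliary variables of a generating family become controller states.

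The contributions are as follows.

- For each order, an HJI condition characterizes the infimal gain of continuous homogeneous ISS controllers, and inverse optimality costs nothing within this class (Theorem 1).
- For three-state plants, the infimal gain of continuous time-invariant ISS controllers can follow any finite nonincreasing positive sequence as the order grows. Without a control penalty, it can follow any nonincreasing sequence that tends to zero fast enough. Inverse optimal controllers reach these infima (Theorem 2).
- On the same plants, continuous time-varying controllers save at most one state, even if their own state need not be stable (Theorem 3).

**Notations.** $|\cdot|$ is the Euclidean norm, $\mathbb B$ the closed unit ball, and $\|\cdot\|_T$ the norm of $L_2[0,T]$. Variables used as subscripts denote partial derivatives, and $L_fV=V_xf$. Smooth means $C^\infty$. Solutions need not be unique, and estimates are required of all solutions. $H_j$ denotes singular homology with $\mathbb Z_2$ coefficients.

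## 2 Preliminaries

### 2.1 Homogeneous properties

Given weights $r_i>0$, let $\Delta_\lambda x=(\lambda^{r_1}x_1,\dots,\lambda^{r_n}x_n)$ and $r_0=\min r_i$. A function $V$ is homogeneous of degree $a$ if $V(\Delta_\lambda x)=\lambda^aV(x)$ for $\lambda>0$. A vector field has degree $k$ if its $i$th component has degree $k+r_i$. A function of positive degree that is continuous off the origin extends continuously by zero.

**Lemma 1** ([21]). If the origin is asymptotically stable for a continuous homogeneous vector field $f$, then there is a positive definite homogeneous function $U$ of any prescribed positive degree, smooth off the origin, with $L_fU<0$ there.

### 2.2 Stability and stabilization concepts

Consider
$$\dot x=f(x)+G_1(x)u+G_2(x)w,\qquad y=(h(x),\vartheta u),\tag{1}$$
with $x\in\mathbb R^n$ and continuous data. As in [5], $f$ has degree $k>-r_0$, the columns of $G_1,G_2$ have degree $-r_0$, and $h$ has degree $k+r_0$. The standing assumption of [5] is $\vartheta>0$. We also allow $\vartheta=0$.

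A *controller of order* $q\ge0$ is
$$u=\alpha_1(x,z),\qquad \dot z=\alpha_2(x,z),\qquad z\in\mathbb R^q,\tag{2}$$
with $\alpha_1,\alpha_2$ continuous and zero at the origin. We write $\xi=(x,z)$ and give each $z_i$ the weight $r_0$. The controller is *homogeneous* if $\alpha_1,\alpha_2$ have degree $k+r_0$.

**Definition 1.** Controller (2) *assigns the gain* $\gamma>0$ if the closed loop, with state $\xi$, is ISS and there is a locally bounded function $c_0$ such that
$$\|y\|_T\le\gamma\|w\|_T+c_0(\xi(0))\tag{3}$$
for every $T$, every $w\in L_2[0,T]$ and every solution on $[0,T]$.

For a differential inclusion $\dot\xi\in\mathcal F(\xi)$, an *$\varepsilon$-solution* is a solution of $\dot\xi\in\mathcal F(\xi)+\varepsilon\mathbb B$.

**Lemma 2** ([22, §§7–8]). Let $\mathcal F$ be continuous with nonempty compact convex values, and suppose that no solution from a compact set $\Sigma$ escapes in finite time. Then the solutions from $\Sigma$ form a compact set for locally uniform convergence. Given $T,\delta>0$, for small $\varepsilon$ every maximal $\varepsilon$-solution starting in $\Sigma+\varepsilon\mathbb B$ exists on $[0,T]$ and stays there within $\delta$ of a solution from $\Sigma$. The set that these $\varepsilon$-solutions reach within time $T$ is compact.

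### 2.3 Generating families

A smooth function $F(\tau,Z)$ with $Z\in\mathbb R^m$ *generates* the set $\{(\tau,F_\tau):F_Z=0\}$. We need one particular sequence of such sets.

Fix a smooth function $b$ supported in $[-2,2]$ with $b(\tau)=-5\tau^2$ on $[-1,1]$, and let $\beta=\max(|b|+|b'|)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,0]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le2$. Starting from $\zeta_0=\tau$ and $d_1=p$, iterate
$$\zeta_j=\zeta_{j-1}-d_j,\qquad d_{j+1}=d_j-b'(\zeta_j),\tag{4}$$
and put $P_N(\tau,p)=d_{N+1}$. This function is smooth and has a global Lipschitz constant $\Lambda_N\ge1$. Set
$$a_N=3N^2\beta,\qquad M_N=2+N(a_N+2),\qquad C_N=12N^3\beta^2.$$
Clearly $|P_N-p|\le N\beta$. Moreover,
$$|\tau|\ge M_N,\quad \min\{|p|,|P_N(\tau,p)|\}<1\quad\Longrightarrow\quad P_N(\tau,p)=p,\tag{5}$$
because then all $|d_j|\le1+N\beta$, and hence all $|\zeta_j|\ge2$.

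**Lemma 3.** For $m\ge N$ and $d\in\mathbb R^m$, let
$$T_N(\tau,d)=\chi(|d|-a_N-1)\sum_{j=1}^Nb(\tau-d_1-\dots-d_j),\qquad S_N=\tfrac12|d|^2+T_N.$$
Then $|T_N|\le a_N$, and $T_N$ is supported in $\{|\tau|\le M_N,\ |d|\le a_N+2\}$. Wherever $\partial_dS_N=0$, we have $|d|\le a_N$, $\partial_\tau S_N=d_1$ and $P_N(\tau,d_1)=0$.

**Proof.** The bound and the support are immediate. Since $|\partial_dT_N|\le a_N$, a critical point has $|d|\le a_N$, and the cutoff equals one near it. With $\zeta_j=\tau-d_1-\dots-d_j$, the critical equations give $d_i=\sum_{j=i}^Nb'(\zeta_j)$ for $i\le N$. This is recursion (4) with final value zero, and $\partial_\tau S_N=\sum_jb'(\zeta_j)=d_1$. ∎

## 3 Inverse optimal gain assignment via dynamic feedback

### 3.1 Problem formulation

Extend (1) by $q$ integrators $\dot z=v$, and consider
$$J_T=E(\xi(T))+\int_0^T\big(l(\xi)+\epsilon|u|^2+\epsilon|v|^2+|y|^2-\gamma^2|w|^2\big)\,dt.\tag{6}$$

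**Definition 2.** A homogeneous controller that assigns the gain $\gamma$ is *inverse optimal* if there are $\epsilon>0$, positive definite radially unbounded functions $E,l$, and a disturbance feedback $w^*(\xi)$ with the following saddle-point property along all solutions on any $[0,T]$:

- $J_T\le E(\xi(0))$ under the controller, for every $w$;
- $J_T\ge E(\xi(0))$ under $w^*$, for every $(u,v)$.

Let $\gamma_q$ be the infimum of the gains assigned by all controllers of order $q$, and $\gamma_q^{\rm io}$ the infimum over inverse optimal ones. Thus $\gamma_q\le\gamma_q^{\rm io}$. The problem is to determine how these numbers depend on $q$.

**Remark 1.** As $T\to\infty$, (6) becomes the cost of [5] for the extended plant, with constant weights and a quadratic disturbance penalty. The controllers constructed in [5] have order zero, so their gain is at least $\gamma_0$.

### 3.2 Main results

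For a row vector $p$, define
$$\mathcal H^0_\gamma(x,p)=pf+|h|^2+\frac{|pG_2|^2}{4\gamma^2},\qquad 
\mathcal H_\gamma=\mathcal H_\gamma^0+\inf_u\big(pG_1u+\vartheta^2|u|^2\big).\tag{7}$$
The infimum may be $-\infty$ if $\vartheta=0$. Call $V(x,z)$ a *$\gamma$-certificate of order $q$* if it is positive definite, homogeneous of degree $k+2r_0$, smooth off the origin, and
$$\xi\ne0,\quad V_z(\xi)=0\quad\Longrightarrow\quad\mathcal H_\gamma(x,V_x(\xi))<0.\tag{8}$$

**Theorem 1.** Consider system (1), and let $q\ge0$ and $\gamma>0$.

(i) If $V$ is a $\gamma$-certificate of order $q$, then for small $\epsilon>0$ the controller
$$\alpha_1=-\frac{(L_{G_1}V)^T}{2(\vartheta^2+\epsilon)},\qquad \alpha_2=-\frac{V_z^T}{2\epsilon}\tag{9}$$
assigns the gain $\gamma$ and is inverse optimal.

(ii) If a homogeneous controller of order $q$ assigns a gain smaller than $\gamma$, then a $\gamma$-certificate of order $q$ exists.

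Hence $\gamma_q^{\rm io}$ equals both the infimal gain of homogeneous controllers of order $q$ and the infimal $\gamma$ admitting a certificate of order $q$.

**Proof.** **(i)** Take $E=V$, $w^*=(L_{G_2}V)^T/(2\gamma^2)$ and
$$l=-\mathcal H^0_\gamma(x,V_x)+\frac{|L_{G_1}V|^2}{4(\vartheta^2+\epsilon)}+\frac{|V_z|^2}{4\epsilon}.$$
By (8), at each $\xi\neq0$ the value of $l$ is nondecreasing as $\epsilon\downarrow0$, with a positive, possibly infinite, limit. Since $l$ has degree $2(k+r_0)$ and the unit sphere is compact, $l$ is positive definite and radially unbounded for small $\epsilon$. Completing squares gives
$$\begin{aligned}\dot V+l+\epsilon|u|^2&+\epsilon|v|^2+|y|^2-\gamma^2|w|^2\\&=(\vartheta^2+\epsilon)|u-\alpha_1|^2+\epsilon|v-\alpha_2|^2-\gamma^2|w-w^*|^2.\end{aligned}\tag{10}$$
The functions $V$, $V_z$ and the Lie derivatives have positive degree, so (10) can also be integrated along solutions that meet the origin. This proves the saddle-point property. Under (9), $\dot V\le-l-|y|^2+\gamma^2|w|^2$, which gives ISS and (3) with $c_0=\sqrt V$.

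**(ii)** Write $\xi=\Delta_\Gamma\omega$ with $|\omega|=1$. The coordinates $(\ln\Gamma,\omega)$ identify the punctured state space with a cylinder, which carries the product metric. Put
$$\ell=|y|^2-\gamma^2|w|^2,\qquad e=\Gamma^{2(k+r_0)}+|w|^2,$$
where $y$ is the closed-loop output, a function of $\xi$.

*Step 1: A strict estimate.* Take $U$ of degree $k+2r_0$ from Lemma 1. Homogeneity and Young's inequality give $\int e\le c\,(U(\xi(0))+\int|w|^2)$. Squaring (3) for initial states on the unit sphere and dilating gives $\int|y|^2\le\tilde\gamma^2\int|w|^2+cU(\xi(0))$ for some $\tilde\gamma<\gamma$. Hence there are $c_1$ and $\delta\in(0,\gamma^2/3)$ such that every solution with $\xi(0)\ne0$ satisfies
$$\int(\ell+3\delta e)\le c_1U(\xi(0)).\tag{11}$$

*Step 2: Robustness.* An *$\varepsilon$-arc* is a nonvanishing absolutely continuous curve on a compact interval, together with $w\in L_2$, whose velocity on the cylinder differs from the closed-loop velocity by at most $\varepsilon(\Gamma^k+\Gamma^{-r_0}|w|)$. Dilations, with the corresponding scaling of $t$ and $w$, preserve this class. For $\varepsilon\le1$ we have $|\dot U|\le c_2e$ along it. Fix $\kappa\in(0,1/2)$ with $(c_1+1)(1+2c_2)\kappa\le\delta$.

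Cut an arc successively, beginning at its initial time. After a cut at $t_i$, cut again as soon as $\int_{t_i}^te=U(t_i)/\kappa$ or $U(t)=\kappa U(t_i)$. Call the piece *long* if the first equality holds, and *falling* otherwise. A falling piece has $\int e\ge U(t_i)/(2c_2)$. Thus there are finitely many pieces, the last of which may be of neither type.

Erase every cut that ends a long piece and does not begin one. Each remaining interior cut begins a long piece or ends a falling one. The values of $U$ at these cuts therefore sum to at most $(1+2c_2)\kappa\int e$.

Each new piece consists of at most two old ones. When dilated to start on $U=1$, it lies in a fixed compact set avoiding the origin, and its duration and $\int|w|^2$ are uniformly bounded. Any sequence of such pieces with $\varepsilon\to0$ has a subsequence along which the durations converge, $\xi$ converges uniformly and $w$ converges weakly. The limit is a closed-loop solution. Since $3\delta<\gamma^2$, the left side of (11) is upper semicontinuous under this convergence.

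Consequently, for some $\varepsilon_0>0$, every new piece of every $\varepsilon_0$-arc satisfies (11) with $c_1+1$ in place of $c_1$. Summation gives
$$\int(\ell+2\delta e)\le(c_1+1)U(\xi(0))\quad\text{on all $\varepsilon_0$-arcs.}$$

*Step 3: Smoothing.* Let $W(\xi)$ be the supremum of $\int(\ell+2\delta e)$ over all $\varepsilon$-arcs from $\xi$ with $\varepsilon<\varepsilon_0$. It has degree $k+2r_0$, and $0\le W\le(c_1+1)U$. Let $SO(n+q)$ act on $\omega$. A small rotation increases the parameter $\varepsilon$ of an arc only slightly, so $W$ is lower semicontinuous.

For rotations $\mathsf r$ in a fixed neighborhood of the identity, every rotated nonvanishing solution is an $\varepsilon_0/2$-arc, and $\ell+2\delta e$ changes by at most $\delta e$. Concatenation of arcs then gives
$$W(\mathsf r\xi(T))+\int_0^T(\ell+\delta e)\le W(\mathsf r\xi(0))$$
along such solutions. Average $W\circ\mathsf r$ against a smooth probability density supported in this neighborhood. The average $V$ is homogeneous, and it is smooth off the origin because it is a convolution on the group. It satisfies $\dot V+\ell+\delta e\le0$ for all $\xi\ne0$ and all $w$.

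A nonzero point with $V=0$ would be a critical point, contradicting this inequality at $w=0$. So $V$ is positive definite. Maximizing over $w$ at points where $V_z=0$ gives (8). ∎

**Remark 2.** Smoothing a continuous storage function at a small loss of gain is due to Rosier and Sontag [23], for locally Lipschitz systems. For $q=0$, (8) is the strict HJI inequality. For $q>0$, it constrains the set generated by $V$, which need not be a graph. The next lemma shows that this freedom grows with the number of auxiliary variables.

**Lemma 4.** Let $J=[-M_N-1,M_N+1]$, and let $F$ be smooth on a relatively open set $O\subset J\times\mathbb R^m$ containing $J\times\{0\}$. Suppose that $F(\tau,0)\le0$, that $\{F\le C_N\}$ is compact, and that
$$F_Z=0,\quad F\le C_N\quad\Longrightarrow\quad|P_N(\tau,F_\tau)|<1.$$
Then $m\ge N$.

**Proof.** *Step 1: Extend $F$.* Choose a smooth $\varsigma:\mathbb R\to\operatorname{int}J$ that is the identity on $[-M_N,M_N]$, with $0\le\varsigma'\le1$. Choose a smooth $\kappa:\mathbb R\to\mathbb R$ that is the identity below $C_N-2$, is constant above $C_N-1$, and has $0<\kappa'\le1$ below $C_N-1$.

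Replace $F$ by $\kappa(F(\varsigma(\tau),Z))$, extended by that constant where it is undefined. The new $F$ is smooth and bounded on $\mathbb R\times\mathbb R^m$, is constant for large $|Z|$, and has $F(\tau,0)\le0$. Wherever $F_Z=0$, we have $|F_\tau|\le1+N\beta$. If in addition $F<C_N-2$, then $|P_N(\tau,F_\tau)|<1$, by (5).

*Step 2: Construct a flow.* Let
$$A(\zeta_0,\dots,\zeta_N)=\sum_{j=1}^N\big[\tfrac12(\zeta_{j-1}-\zeta_j)^2+b(\zeta_j)\big]\ge-N\beta.$$
Write $\zeta=(\zeta_0,\dots,\zeta_{N-1})$ and $s=\zeta_N$. On $Y=\mathbb R^N\times\mathbb R^m$, consider the functions
$$D(s;\zeta,Z)=F(\zeta_0,Z)-A(\zeta,s).$$
With $d_j=\zeta_{j-1}-\zeta_j$ and $1\le j<N$,
$$D_{\zeta_0}=F_\tau-d_1,\qquad D_{\zeta_j}=d_j-b'(\zeta_j)-d_{j+1},\qquad D_s=d_N-b'(\zeta_N).\tag{12}$$
Thus the components of $D_\zeta$ are the errors in recursion (4) started from $(\zeta_0,F_\tau)$, and $D_s$ is its final value. Since (4) is globally Lipschitz, there is $L$, depending only on $N$, with
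$$|D_s-P_N(\zeta_0,F_\tau)|\le L|D_\zeta|.\tag{13}$$

At each point with $D\le N\beta+2$, there is a vector $(X_1,X_2)$ satisfying
$$|D_s+D_\zeta X_1+F_ZX_2|<1,\qquad |X_1|\le L+1+2N\beta.\tag{14}$$
There are three cases.

- If $F_Z\ne0$, take $X_1=0$ and cancel $D_s$ with $X_2$.
- If $F_Z=0$ and $|D_\zeta|\ge1$, take $X_2=0$ and cancel $D_s$ with $X_1$. The bound follows from (13) and $|P_N|\le1+2N\beta$.
- If $F_Z=0$ and $|D_\zeta|<1$, then (12) gives $|d_j|\le3N\beta$. Hence $F=D+A\le\frac92N^3\beta^2+2N\beta+2<C_N-2$, so $|P_N|<1$. Take $X_2=0$ and cancel $D_s-P_N$ with $X_1$.

The conditions (14) are convex in $(X_1,X_2)$ and persist near each point. A partition of unity therefore gives a smooth $s$-dependent vector field that satisfies (14) on $\{D\le N\beta+2\}$, with $X_1$ bounded and $X_2=0$ for large $|Z|$. Its flow $\Psi^s:Y\to Y$, with $\Psi^0={\rm id}$, exists for $|s|\le1$. For $\mathsf y\in Y$,
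$$D(0;\mathsf y)<N\beta+1\quad\Longrightarrow\quad D(s;\Psi^s\mathsf y)\le D(0;\mathsf y)+1.\tag{15}$$

*Step 3: Construct a homology class of degree $2N$.* Put $Y^c=\{D(0;\cdot)<c\}$, $c_-=\inf_ZD(0;0,Z)$ and $a=c_--2$. Since $A(\zeta,0)\to\infty$ as $|\zeta|\to\infty$, a large ball in $\mathbb R^N\times\{0\}$ defines a class $\psi_0\in H_N(Y,Y^a)$.

Its image in $H_N(Y,Y^c)$ is nonzero for $a\le c\le c_-$, as projection to $(\mathbb R^N,\mathbb R^N\setminus\{0\})$ shows. It is zero for $c>N\beta$, since the ball then lies in $Y^c$. Let $c^*\in[c_-,N\beta]$ be the supremum of the $c$ for which it is nonzero. By the exact sequence of a triple, $\psi_0$ comes from a class $\psi\in H_N(Y^{c^*+1},Y^a)$. The image of $\psi$ in $H_N(Y,Y^{c^*-1})$ is nonzero.

For $\omega=(\omega_1,\dots,\omega_N)\in\mathbb R^N$, define
$$\Theta(\omega,\mathsf y)=A(0,\omega)+D(\omega_N;\mathsf y),\qquad \Omega=\{\Theta<c^*-1\}.$$
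For $\omega\in\mathbb B$, we have $A(0,\omega)\le2|\omega|^2-5|\omega|^2=-3|\omega|^2$. By (15), the map $(\omega,\mathsf y)\mapsto(\omega,\Psi^{\omega_N}\mathsf y)$ defines the first of the following maps of pairs:
$$(\mathbb B,\partial\mathbb B)\times(Y^{c^*+1},Y^a)\to(\mathbb R^N\times Y,\Omega)\to(\mathbb R^N,\mathbb R^N\setminus\{0\})\times(Y,Y^{c^*-1}).$$
The second is an inclusion, because $\Theta(0,\mathsf y)=D(0;\mathsf y)$.

The composite is homotopic to the inclusion through the maps of pairs $(\omega,\Psi^{t\omega_N}\mathsf y)$, $0\le t\le1$. By the Künneth theorem, it sends $[\mathbb B]\times\psi$ to a nonzero class. Therefore
$$H_{2N-1}(\Omega)\cong H_{2N}(\mathbb R^N\times Y,\Omega)\ne0.$$

*Step 4: Count dimensions.* Put $\omega_0=0$ and, for $0\le j<N$, let $\delta_j=\zeta_j-\omega_j$ and
$$p_j=-\int_0^1A_{\zeta_j}(\omega_0+t\delta_0,\dots,\omega_{N-1}+t\delta_{N-1},\omega_N)\,dt.$$
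The difference $p_j-\omega_{j+1}$ depends only on $\delta$ and $\omega_1,\dots,\omega_j$. Hence $(p,\delta,Z)$ are global coordinates, and in them
$$\Theta=F(\delta_0,Z)+\sum_{j=0}^{N-1}p_j\delta_j.$$

So $\Omega$ projects, with convex fibers, onto an open set of $(\delta,Z)\in\mathbb R^{N+m}$. A partition of unity gives a continuous section, and straight lines in the fibers retract $\Omega$ onto it. An open subset of $\mathbb R^{N+m}$ has no homology in degrees $\ge N+m$ [24, Proposition 3.29]. Thus $2N-1<N+m$. ∎

We now build the curves $P_N=0$ into one plant. Let $x=(\bar x,x_3)\in\mathbb R^2\times\mathbb R$ have weights $(2,2,1)$. For $\bar x\ne0$, write
$$R=|\bar x|,\qquad \rho=\ln R,\qquad \eta=x_3/\sqrt R.$$
Let $\phi\in(-\pi,\pi]$ be the polar angle of $\bar x$, and let $\mathbf e_1,\mathbf e_2$ be the radial and tangential unit vectors. For $N\ge2$, set
$$\lambda_N=\frac{2^{-N-2}}{M_N+2},\qquad \tau_N=\frac{\phi-2^{-N}}{\lambda_N}.$$
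The arcs $I_N=\{|\tau_N|\le M_N+2\}$ are pairwise disjoint. Define the smooth, compactly supported functions
$$\mu_N(\phi,\eta)=\chi(|\tau_N|-M_N-1)\,\chi(|\eta|-2)\,\big[1-\chi\big(4|P_N(\tau_N,\eta/\lambda_N)|-1\big)\big]$$
and the positive numbers
$$\bar g_{N-2}=\min\Big\{\frac{\lambda_N}{2\Lambda_N},\ \frac{2^{-N}}{1+\|\mu_N\|_{C^N}}\Big\}.$$

Call a nonincreasing nonnegative sequence $(g_q)_{q\ge0}$ *admissible* if $g_q\le K\bar g_q$ for some $K>0$ and all $q$. In particular $g_q\le K$. Every finite nonincreasing positive sequence, continued by zeros, is admissible. Given an admissible sequence, put
$$\mu=K\big[1-\chi(|\eta|-1)\big]+\sum_{N\ge2}g_{N-2}\,\mu_N,\qquad\sigma=\eta\,\chi(|\eta|-2),$$
$$h=\big(R^2+[1-\chi(|\eta|-1)]x_3^4\big)^{1/4}.$$
Define the $2\times2$ matrix $B(\phi,\eta)$ by $B\mathbf e_1=\mu\mathbf e_1$ and $B\mathbf e_2=K(\mathbf e_2-\sigma\mathbf e_1)$. The plant is
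$$\dot{\bar x}=-\bar x+hBw,\qquad\dot x_3=u,\qquad y=(h,\vartheta u).\tag{16}$$

The series for $\mu$ converges with all derivatives. For $|\eta|\ge3$ we have $B=KI$ and $h^4=R^2+x_3^4$, so $B$ and $h$ extend smoothly to $\mathbb R^3\setminus\{0\}$. Thus (16) has the form (1) with $k=0$ and $r_0=1$, and $u=-x_3$ is a homogeneous stabilizer. Also $h^2\ge R$, with equality for $|\eta|\le1$. In the coordinates $(\rho,\phi,x_3,z)$,
$$\mathcal H^0_\gamma(x,V_x)=-V_\rho+h^2+\frac{h^2}{4\gamma^2R^2}\big[\mu^2V_\rho^2+K^2(V_\phi-\sigma V_\rho)^2\big].\tag{17}$$

**Lemma 5.** If $\vartheta=0$, plant (16) has a $\gamma$-certificate of order $q$ for every $\gamma>g_q$. If $g_q>0$, the same holds for $0\le\vartheta\le\vartheta_q$, where $\vartheta_q>0$ does not depend on $\gamma$.

**Proof.** Let $Z=(x_3,z)\in\mathbb R^{q+1}$ and $d=Z/\sqrt R$, so that $d_1=\eta$. Choose a smooth $\Phi$ with $\Phi'>0$, $\Phi(s)=2e^s$ for $s\le1$ and $\Phi(s)=2s$ for $s\ge4$. Put
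$$S=\tfrac12|d|^2+\sum_{N=2}^{q+1}\lambda_N^2T_N(\tau_N,d/\lambda_N),\qquad V=R\,\Phi(S).$$
For large $|d|$, $V=|Z|^2$. Hence $V$ is positive definite, of degree 2, and smooth off the origin. At a nonzero point with $V_Z=0$, we have $R>0$ and $S_d=0$. There are two cases.

(a) *$\phi\in I_N$ with $N\le q+1$.* Lemma 3 gives $|d|\le1/16$, $|S|<1/2$, $S_\phi=\eta$ and $\mu=0$. Thus $V_\rho=V$ and $V_\phi=\sigma V_\rho$. By (17), $\mathcal H^0_\gamma=R(1-2e^S)<0$ for all $\gamma$.

(b) *$\phi$ lies in none of these arcs.* Then $Z=0$, and nearby $S=|d|^2/2$ and $\mu\le g_q$. On the nearby part of $\{V_z=0\}$ we have $V=2Re^{\eta^2/2}$. There $V_\phi=0$, $V_\rho=R(2+O(\eta^4))$ and $V_{x_3}^2\ge4R\eta^2$, so
$$\mathcal H^0_\gamma\le R\,(g_q^2/\gamma^2-1)+O(R\eta^2).$$

In both cases $\mathcal H^0_\gamma<0$ where $V_Z=0$, provided $\gamma>g_q$. This is (8) for $\vartheta=0$.

Now let $g_q>0$. On the compact set $\{V=1,\ V_z=0\}$, a bound $\mathcal H^0_{g_q}\le CV_{x_3}^2$ holds near each point. This follows from (a) and (b) where $V_{x_3}=0$, and from continuity elsewhere. So it holds on the whole set with one $C>0$. If $0<\vartheta<1/(2\sqrt C)$ and $\gamma>g_q$, then
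$$\mathcal H_\gamma=\mathcal H^0_\gamma-\frac{V_{x_3}^2}{4\vartheta^2}<0$$
on that set, which is (8). ∎

For the lower bounds, consider on $\mathbb R^2\times\mathbb R^m$ the inclusion
$$\dot{\bar x}\in-\nu\bar x+\frac Rg\,B(\phi,\eta)\,\mathbb B,\qquad\dot Z=\Xi(\bar x,Z).\tag{18}$$
Here $\nu,g>0$, $\Xi$ is continuous, and $\eta$ may be any function of $(\bar x,Z)$ that is continuous for $\bar x\ne0$.

**Lemma 6.** Let $N\ge2$, $\nu g<g_{N-2}$ and $R_*=e^{-C_N}/4$. Let $\mathcal O$ be a compact neighborhood of the circle $\Sigma_0=\{R=1,\ Z=0\}$. Suppose that, for some $\varepsilon>0$, every $\varepsilon$-solution of (18) that starts in $\mathcal O$ and remains in $\{R\ge R_*\}$ remains in $\mathcal O$. Then $m\ge N$.

**Proof.** *Step 1: Smooth the boundary.* Let $U$ be the convolution of the indicator of $\mathcal O$ with a nonnegative mollifier of small radius $r$, so that $U=1$ on $\Sigma_0$. Take a point of the support of $U$ with $R\ge2R_*$, and a vector $X$ within $\varepsilon/2$ of a velocity allowed by (18) there.

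If $r$ is small, uniform continuity shows that all straight segments with velocity $X$ within distance $2r$ of this point are $\varepsilon$-solutions in $\{R\ge R_*\}$. The indicator is nondecreasing along them, so $\nabla U\cdot X\ge0$.

By Sard's theorem, choose a regular value $c\in(0,1)$ of $U$, and put $W=c-U$. A nonzero linear form that is nonnegative on a ball is positive at its center. Hence $\dot W<0$ on $\{W=0,\ R\ge2R_*\}$ for all velocities in (18). At points of this set where $W_Z=0$, this reads
$$\sqrt{\mu^2W_\rho^2+K^2(W_\phi-\sigma W_\rho)^2}<\nu gW_\rho.$$
In particular, at those points,
$$W_\rho>0,\qquad\mu<g_{N-2},\qquad K\,|W_\phi/W_\rho-\sigma|<g_{N-2}.\tag{19}$$

*Step 2: Make the boundary a graph.* Work in $R>2R_*$. By (19) and a partition of unity, there is a smooth $X(\rho,\phi,Z)\in\mathbb R^m$, zero for large $|Z|$, such that $W_\rho+W_ZX>0$ on $\{W=0\}$. Solve
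$$\Psi_\rho=X(\rho,\phi,\Psi),\qquad\Psi(0,\phi,Z)=Z,$$
and put $\tilde W=W(\rho,\phi,\Psi)$. Each map $Z\mapsto\Psi$ is a diffeomorphism. We have $\tilde W_\rho>0$ on $\{\tilde W=0\}$, and $\tilde W>0$ if $\rho$ or $|Z|$ is large.

Let $\rho_1=\ln(3R_*)<-C_N$ and $O=\{(\phi,Z):\tilde W(\rho_1,\phi,Z)<0\}$. Over each point of $O$, the function $\tilde W$ has exactly one zero $\rho=-F(\phi,Z)$, and $F$ is smooth. The set $O$ contains all points $(\phi,0)$, and $F(\phi,0)<0$. For $a\le C_N$, the set $\{F\le a\}=\{\tilde W(-a,\cdot,\cdot)\le0\}$ is compact.

If $F_Z=0$, then $W_Z=0$ at the corresponding point, and $F_\phi=W_\phi/W_\rho$.

*Step 3: Apply Lemma 4.* Suppose that $F_Z=0$ and $|\tau_N|\le M_N+1$. By (19), $\mu<K$, so $|\eta|<2$ and $\sigma=\eta$. Also $\mu_N<1$, which forces $|P_N(\tau_N,\eta/\lambda_N)|<1/2$. Finally,
$$|F_\phi-\eta|<g_{N-2}/K\le\lambda_N/(2\Lambda_N).$$
Therefore $|P_N(\tau_N,F_\phi/\lambda_N)|<1$. The function $\lambda_N^{-2}F(2^{-N}+\lambda_N\tau,Z)$ satisfies the hypotheses of Lemma 4. ∎

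With Lemmas 5 and 6, we obtain the main result.

**Theorem 2.** Let $(g_q)$ be admissible. For the three-state plant (16), the following hold.

(i) $\gamma_q\ge g_q$ for all $q\ge0$ and all $\vartheta\ge0$.

(ii) If $g_q>0$ and $0\le\vartheta\le\vartheta_q$, then $\gamma_q=\gamma_q^{\rm io}=g_q$. In particular, any $g_0\ge\dots\ge g_Q>0$ are the infimal gains of orders $0,\dots,Q$ of one plant with $\vartheta>0$.

(iii) If $\vartheta=0$, then $\gamma_q=\gamma_q^{\rm io}=g_q$ for every $q\ge0$.

**Proof.** Parts (ii) and (iii) follow from (i), Lemma 5 and Theorem 1(i).

For (i), suppose that a controller of order $q$ assigns a gain $\gamma<g_q$. Choose $g\in(\gamma,g_q)$, and allow all disturbances with $|w|\le R/(gh)$, taking $w=0$ at $x=0$. The closed loop is then (18), with $\nu=1$ and $Z=(x_3,z)\in\mathbb R^{q+1}$. By measurable selection, every solution of (18) arises from such a disturbance.

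Along these solutions, $|\dot R|\le cR$ and $|w|\le\sqrt R/g\le|y|/g$. So $w$ is bounded on bounded time intervals, and ISS excludes finite escape. From (3),
$$\int_0^\infty R\,dt\le\int_0^\infty|y|^2dt\le\frac{c_0(\xi(0))^2}{(1-\gamma/g)^2}.\tag{20}$$
Thus $R$ and $\dot R$ are integrable, so $R\to0$ and $w\to0$. By ISS, $\xi\to0$.

Apply Lemma 2 with $\Sigma=2\mathbb B$. By compactness, there is $T$ such that every solution from $\Sigma$ meets $\{|\xi|<1\}$ during $[1,T]$. For small $\varepsilon$, every maximal $\varepsilon$-solution from $\Sigma+\varepsilon\mathbb B$ therefore returns to $\Sigma$ during $[1,T]$.

It follows that the compact set $\mathcal O$ reached by these $\varepsilon$-solutions within time $T$ is invariant under all $\varepsilon$-solutions. It is also a neighborhood of $\Sigma_0$. Lemma 6 with $N=q+2$ gives $q+1\ge q+2$, a contradiction. ∎

The next result shows that the obstruction persists if time variation is allowed, the initial controller state is fixed, and no stability is asked of the controller state.

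**Theorem 3.** Consider (16) with any $\vartheta\ge0$, and a controller
$$u=\alpha_1(t,x,z),\qquad\dot z=\alpha_2(t,x,z),\qquad z(0)=0\in\mathbb R^q,$$
with $\alpha_1,\alpha_2$ continuous. Suppose that, for every $x(0)$ and every locally bounded $w$, no solution escapes in finite time and (3) holds with a locally bounded bias $c_0(x(0))$. Then $\gamma\ge g_{q+1}$.

**Proof.** Otherwise choose $g>\gamma$ and $\nu>1$ with $\nu g<g_{q+1}$, and use the same disturbances as above. Estimate (20) and $|\dot R|\le cR$ bound $R(t)$ uniformly over $t\ge0$ and over all solutions with $R(0)=1$ and $x_3(0)=0$.

Extend the controller continuously to $t<0$. In the variables $\tilde x=e^{-(\nu-1)t}\bar x$ and $Z=(x_3,z,t)\in\mathbb R^{q+2}$, the closed loop has the form (18). Its solutions from $\Sigma_0$ satisfy $\tilde x\to0$ uniformly.

Let $N=q+3$. By Lemma 2, there are $T$ and $\varepsilon$ such that all maximal $\varepsilon$-solutions from $\Sigma_0+\varepsilon\mathbb B$ have $|\tilde x(T)|<R_*$, and the set $\mathcal O$ that they reach within time $T$ is compact.

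Take an $\varepsilon$-solution that starts in $\mathcal O$ and remains in $\{|\tilde x|\ge R_*\}$, and append it to one that reaches its starting point within time $T$. The total duration must be less than $T$, so it remains in $\mathcal O$. Lemma 6 gives $q+2\ge q+3$, a contradiction. ∎

**Remark 3.** A classical solution of the HJI inequality is not necessary for continuous state-feedback $H_\infty$ control, even after an arbitrarily large relaxation of the gain. Indeed, let $\vartheta>0$. A proper positive definite $C^1$ function $V(x)$ with $\mathcal H_\gamma(x,V_x)\le0$ would give the static controller $u=-V_{x_3}/(2\vartheta^2)$, which assigns the gain $\gamma$ to (16). So no such function exists for $\gamma<g_0$. Yet, for $g_1>0$ and small $\vartheta$, one controller state suffices for every $\gamma>g_1$, and the ratio $g_0/g_1$ can be arbitrarily large.

**Remark 4.** Theorem 3 includes continuous adaptive controllers, even those with unbounded internal variables. Both lower bounds use the continuity of the controller and the validity of (3) from nonzero plant states. They make no claim about sampled or hybrid controllers, or about a gain required only from $x(0)=0$.

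We close with two instances of the construction.

**Example 1.** Take $g_0=\dots=g_{99}=10^6$, $g_{100}=1$, $g_q=0$ for $q>100$, and a small $\vartheta>0$. The plant has three states, all measured, and satisfies the assumptions of [5, Theorem 2]. No controller (2) of order at most 99 assigns a gain below $10^6$. No controller as in Theorem 3 of order at most 98 achieves such a gain either. Inverse optimal controllers of the form (9) and of order 100 assign every gain above 1.

**Example 2.** Take $\vartheta=0$, $g_0=\bar g_0$ and $g_{q+1}=\min\{g_q/2,\bar g_{q+1}\}$. For this single plant, every additional controller state at least halves the infimal gain. Every positive gain can be assigned, but no fixed order suffices for all of them.

## 4 Conclusion

Among continuous homogeneous ISS controllers of a given order, inverse optimal design loses nothing in infimal $L_2$ gain. Restricting the order can lose an arbitrary factor. For three-state plants with full state measurement, monotonicity is the only constraint on any finite initial sequence of positive infimal gains of continuous time-invariant ISS controllers. Hence the order needed to come within a fixed factor of the best such gain is not bounded by any function of the plant dimension. The infinite strict hierarchy is proved here only for $\vartheta=0$. Its analogue for one fixed $\vartheta>0$, and the case of planar plants, are not settled here.
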